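\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[inline]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\T}[1]{\mathrm{T}(#1)}
\newcommand{\Seq}{\operatorname{Seq}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Seq2Tens Revisited: A Short Proof of Universality by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Seq2Tens map of Toth, Bonnier and Oberhauser represents a sequence by a product of static features in the free algebra.
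Their main theorem says that this map is universal whenever the static features are.
We observe that one substitution of the generators turns the Seq2Tens features of a sequence into the plain tensor product of its static features.
Universality then follows from a partition of unity.
The proof is self-contained and uses no quasi-shuffle product, no injectivity lemma and no Stone--Weierstrass theorem.
\end{abstract}

\section{Introduction}
A feature map is universal when linear functions of the features approximate all continuous functions of the data.
For sequences of a fixed length $L$ such a map is easy to obtain: if $\phi$ is universal for single observations, then $\phi(x_1)\otimes\cdots\otimes\phi(x_L)$ is universal for $L$-tuples.
This puts different lengths into different spaces, so \citet{TBO} use instead the Seq2Tens map $(1+\phi(x_1))\cdots(1+\phi(x_L))$, which adds up the tensor products over all subsequences.
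Their main theorem (Theorem~2.1, stated in detail as Theorem~B.3) asserts that this map is universal, and allows more general factors than $1+\phi$.

The original proof builds the free algebra over the free algebra, defines a quasi-shuffle product on it, and proves a product formula by induction.
It deduces that products of linear functionals are approximately linear, proves injectivity by a second induction, and concludes with the Stone--Weierstrass theorem of \citet{Giles}.

\paragraph{Contribution.}
We replace this chain by one identity, Lemma~\ref{lem:sub}, which says that a fixed linear map deletes the contributions of all proper subsequences.
The resulting proof
\begin{enumerate*}[label=(\roman*)]
\item never multiplies two functionals of the feature map,
\item needs only the elementary fixed-length fact above, which we also prove,
\item works in the strict topology on sequences of all lengths, over any topological space.
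\end{enumerate*}
The linear map is a version of the inverse Magnus transformation from combinatorics on words.

\paragraph{Outline.}
Section~\ref{sec:sub} states the theorem and proves the identity.
Section~\ref{sec:approx} completes the proof.
Section~\ref{sec:related} discusses earlier work.
Two appendices, which the proof does not use, deal with points where the original statement needs interpretation.

\section{Removing subsequences by substitution}\label{sec:sub}
Let $\cX$ be a non-empty topological space.
We give $\Seq(\cX)=\bigsqcup_{L\ge1}\cX^L$ the disjoint union topology, and write $\Seq_{\le N}(\cX)$ for the sequences of length at most $N$.

\paragraph{The proof in a nutshell.}
One coordinate of $\phi(x)$ is constant and equal to $1$.
Subtracting this coordinate from $\phi(x)$, as a scalar, is a linear operation, and it turns $1+\phi(x)$ into $\phi(x)$.
Because the algebra is free, a single linear map performs this operation on all factors of a product at once.

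\paragraph{The free algebra and its functionals.}
Let $V$ be a real vector space and $V'$ a linear space of linear functionals on $V$, for example its algebraic or continuous dual.
The space $\T{V}=\prod_{m\ge0}V^{\otimes m}$ is an algebra with product $(s\cdot t)_m=\sum_{i=0}^m s_i\otimes t_{m-i}$.
A \emph{lift} of $\phi:\cX\to V$ is a map $\varphi=(1,\phi,\varphi_2,\varphi_3,\ldots):\cX\to\T{V}$, and its Seq2Tens map is
\[
\Phi(\bx)=(\Phi_m(\bx))_{m\ge0}=\varphi(x_1)\cdots\varphi(x_L),\qquad \bx=(x_1,\ldots,x_L)\in\Seq(\cX).
\]
The \emph{standard lift} is $\varphi=1+\phi$.
For $\ell=(\ell_m)_{m\ge0}\in\T{V'}$ we put $\langle\ell,\Phi(\bx)\rangle=\sum_m\langle\ell_m,\Phi_m(\bx)\rangle$ whenever this sum has finitely many non-zero terms.
We say that $\ell$ has degree at most $N$ if $\ell_m=0$ for $m>N$.

\paragraph{Universality.}
As in the original proof, density in a space $C_b(Y)$ of bounded continuous functions refers to the strict topology.

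\begin{definition}
A \emph{weight} on a topological space $Y$ is a function $\psi:Y\to[0,1]$ such that, for each $\eps>0$, we have $\psi\le\eps$ outside some compact set.
The \emph{strict topology} on $C_b(Y)$ is given by the seminorms $\|f\|_\psi=\sup_Y\psi|f|$.
A map $\phi:\cX\to V$ is \emph{bounded universal} if the functions $\langle v,\phi\rangle$, $v\in V'$, form a dense subspace of $C_b(\cX)$.
\end{definition}

\begin{thm}[Toth, Bonnier and Oberhauser]\label{thm:main}
Let $\varphi$ be a lift of $\phi$, and assume the following.
\begin{enumerate}
\item\label{h:support}
The higher terms of the lift are supported away from $\phi$: there is a linear map $P:V\to V$ with $V'\circ P\subseteq V'$ such that $P\phi=\phi$ and $P^{\otimes m}\varphi_m=0$ for $m\ge2$.
\item\label{h:univ}
The map $\phi$ is bounded universal and has a constant coordinate: $\langle e,\phi\rangle\equiv1$ for some $e\in V'$.
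\end{enumerate}
Then $\Phi$ is universal.
That is, for every $f\in C_b(\Seq(\cX))$, every weight $\psi$ on $\Seq(\cX)$ and every $\eps>0$, there is $\ell\in\T{V'}$ with
\[
\langle\ell,\Phi\rangle\in C_b(\Seq(\cX))\qquad\text{and}\qquad\|f-\langle\ell,\Phi\rangle\|_\psi\le\eps.
\]
Moreover $\langle\ell_m,\Phi_m\rangle=0$ on $\cX^L$ for $m>L$, so on $\Seq_{\le N}(\cX)$ functionals of degree at most $N$ suffice.
\end{thm}

\begin{remark}\label{rem:statement}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For the standard lift, Hypothesis~\ref{h:support} holds with $P=\mathrm{id}$. This is the case that \citet{TBO} prove in detail.
\item In general, Hypothesis~\ref{h:support} is the part of their support condition that we use.
That condition requires in particular that $(1,\phi)^{\otimes m}$ and $\varphi_m$ have disjoint supports for $m\ge2$.
We read this in coordinates: $\varphi_m$ vanishes at every multi-index made up of coordinates in which $\phi$ is not identically zero.
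The projection onto those coordinates is then $P$.
The original does not define supports, so Appendix~\ref{app:lifts} also proves universality with no such condition.
\item On all of $\Seq(\cX)$, one must allow $\ell$ of unbounded degree, and one can ask only that the approximating functionals be bounded.
Without these conventions the statement is false, see Appendix~\ref{app:degree}.
\end{enumerate}
\end{remark}

\paragraph{The substitution.}
Write $P$ also for the algebra endomorphism $(t_m)_m\mapsto(P^{\otimes m}t_m)_m$ of $\T{V}$.
On the subalgebra $\bigoplus_m V^{\otimes m}$ of elements of finite degree, define a linear map $\sigma$ by $\sigma(1)=1$ and
\begin{equation}\label{eq:sigma}
\sigma(w_1\otimes\cdots\otimes w_m)=\big(w_1-\langle e,w_1\rangle1\big)\cdots\big(w_m-\langle e,w_m\rangle1\big),\qquad w_i\in V.
\end{equation}
The right side is multilinear in the $w_i$, so $\sigma$ is well defined, and it is multiplicative by construction.

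\begin{lemma}\label{lem:sub}
For $\bx\in\cX^L$, the element $P\Phi(\bx)$ has degree at most $L$, and
\[
\sigma P\Phi(\bx)=\phi(x_1)\otimes\cdots\otimes\phi(x_L).
\]
\end{lemma}
\begin{proof}
We have $P\Phi(\bx)=\prod_{i=1}^L(1+\phi(x_i))$ and $\sigma(1+\phi(x_i))=1+\phi(x_i)-1=\phi(x_i)$.
\end{proof}

\paragraph{Some intuition: inclusion and exclusion.}
Take the standard lift, let $v\in V'$ and put $a=\langle v,\phi\rangle$.
Applying $v$ to the degree one part of $\sigma$ gives the functional
\[
\ell=v-(v\otimes e+e\otimes v)+(v\otimes e\otimes e+e\otimes v\otimes e+e\otimes e\otimes v)-\cdots.
\]
Its value on $\Phi(x_1)$ is $a(x_1)$.
On $\Phi(x_1,x_2)$ the first level gives $a(x_1)+a(x_2)$, and the second level removes it again.
By Lemma~\ref{lem:sub} everything cancels on longer sequences too.
In this way each length can be fitted without disturbing the others.

\section{Approximation by products of static features}\label{sec:approx}
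\paragraph{Sequences of one length.}
The only analysis we need is the following classical fact.
Here $a\otimes b$ denotes the function $(y,z)\mapsto a(y)b(z)$.

\begin{lemma}\label{lem:product}
Let $Y,Z$ be topological spaces, and let $\cF\subseteq C_b(Y)$ and $\cG\subseteq C_b(Z)$ be dense subspaces.
Then the functions $a\otimes b$ with $a\in\cF$, $b\in\cG$ span a dense subspace of $C_b(Y\times Z)$.
\end{lemma}
\begin{proof}
Fix $g\in C_b(Y\times Z)$, a weight $\psi$ and $\eps>0$.
Choose compact sets $K\subseteq Y$ and $K'\subseteq Z$ with $\psi\le\eps$ outside $K\times K'$.
For $p\in Y$, the function $d_p(y)=\sup_{z\in K'}|g(y,z)-g(p,z)|$ vanishes at $p$, and it is continuous because $K'$ is compact.
Cover $K$ by finitely many sets $\{d_{p_j}<\eps\}$, and put
\[
u_j=\max(2\eps-d_{p_j},0),\qquad
h=\sum_j\frac{u_j}{\max(\eps,\sum_iu_i)}\otimes g(p_j,\cdot).
\]
Then $|h|\le\|g\|_\infty$ everywhere.
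On $K\times K'$, the value $h(y,z)$ is a convex combination of numbers within $2\eps$ of $g(y,z)$.
Hence $\|g-h\|_\psi\le2\eps\max(1,\|g\|_\infty)$.

It remains to approximate each term $a\otimes b$ of $h$.
The functions $\psi_Y=\sup_z\psi(\cdot,z)$ and $\psi_Z=\sup_y\psi(y,\cdot)$ are weights, and
\[
\|a\otimes b-a'\otimes b'\|_\psi\le\|a-a'\|_{\psi_Y}\|b\|_\infty+\|a'\|_\infty\|b-b'\|_{\psi_Z}.
\]
We make this as small as we like by choosing first $a'\in\cF$ and then $b'\in\cG$.
\end{proof}

\paragraph{Sequences of all lengths.}
Lemma~\ref{lem:sub} now assembles the separate approximations into one functional.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A compact set meets only finitely many of the $\cX^L$, so there is $M$ with $\psi|f|\le\eps$ on $\cX^L$ for all $L>M$.
For $L\le M$, the restriction of $\psi$ to $\cX^L$ is a weight, and $L-1$ applications of Lemma~\ref{lem:product} give $\lambda_L\in(V')^{\otimes L}$ such that
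\[
\psi(\bx)\,\big|f(\bx)-\langle\lambda_L,\phi(x_1)\otimes\cdots\otimes\phi(x_L)\rangle\big|\le\eps\qquad\text{for }\bx\in\cX^L.
\]
Let $\lambda=\lambda_1+\cdots+\lambda_M$, and let $\ell_m$ be the restriction of $\lambda\circ\sigma\circ P$ to $V^{\otimes m}$.
By \eqref{eq:sigma}, $\ell_m$ is a finite signed sum of tensors obtained by inserting copies of $e$ among the factors of the $\lambda_L$ and composing each factor with $P$.
Thus $\ell=(\ell_m)_m\in\T{V'}$.

Let $\bx\in\cX^L$.
By Lemma~\ref{lem:sub}, the terms $\langle\ell_m,\Phi_m(\bx)\rangle$ with $m>L$ vanish, and
\[
\langle\ell,\Phi(\bx)\rangle=\langle\lambda,\sigma P\Phi(\bx)\rangle=
\begin{cases}
\langle\lambda_L,\phi(x_1)\otimes\cdots\otimes\phi(x_L)\rangle,&L\le M,\\
0,&L>M.
\end{cases}
\]
This function is bounded and continuous, and $\|f-\langle\ell,\Phi\rangle\|_\psi\le\eps$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[label=(\roman*)]
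\item Indicators of compact sets are weights.
So every continuous $f$, bounded or not, is approximated uniformly on each compact set by functionals of finite degree: first truncate the values of $f$ without changing it on that set.
For this conclusion, density of the $\langle v,\phi\rangle$ is needed only for uniform convergence on compact sets.
The proof is the same, with weights that vanish outside a compact set.
\item If $\cX$ is compact, we can take $\psi=1$ on each $\cX^L$ and choose $\lambda_L$ for every $L$.
Each $\ell_m$ is still defined, since it involves only $\lambda_1,\ldots,\lambda_m$.
The approximation is then uniform on the whole of $\Seq(\cX)$.
\end{enumerate}
\end{remark}

\section{Related work and Summary}\label{sec:related}
\paragraph{Related Work.}
Theorem~\ref{thm:main} is due to \citet{TBO}, and theirs is the only earlier proof we know.
The thesis of \citet{Toth} restates the result and defers the theory to that article.
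\citet{DET} develop the quasi-shuffle approach for generalized iterated sums.
Universality results for signatures, such as those of \citet{CO} and \citet{TLHO}, also proceed by showing that linear functionals form an algebra and separate points.
\citet{CO} work in the strict topology and make the functionals bounded by normalizing the features; here the features are left unchanged.

Both ingredients of our proof have classical origins.
For a finite alphabet, the substitution $a\mapsto1+a$ is the Magnus transformation.
Sakarovitch and Simon use it to invert the matrix of subword counts \citep[Corollary~6.3.8]{Lothaire}; see also \citet{Claesson}.
If $\phi$ is the one-hot encoding and $e$ is the sum of the coordinates, then $\sigma$ is the inverse Magnus transformation and Lemma~\ref{lem:sub} is their inversion formula.
The resulting expansion of a function in subword counts is the Mahler expansion of \citet{PS}.
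We use its analogue in Appendix~\ref{app:lifts}; a version for arbitrary monoids appears in \citet[Lemma~1.2]{Almira}.
Lemma~\ref{lem:product} is the usual partition of unity argument, and for compact spaces the result goes back to \citet{Dieudonne}.
What we add is the observation that a constant coordinate makes the Magnus inversion available for any static feature map, and that this proves the universality theorem.

\paragraph{Summary.}
A single substitution in the free algebra maps the Seq2Tens features of a sequence to the tensor product of its static features.
Sequences of different lengths land in different degrees, so universality reduces to approximation on each $\cX^L$ by sums of products.

\begin{thebibliography}{99}
\bibitem[Almira(2026)]{Almira}
J.~M. Almira. Polynomial maps on the monoid of words. arXiv:2606.05077, 2026.

\bibitem[Chevyrev and Oberhauser(2022)]{CO}
I.~Chevyrev and H.~Oberhauser. Signature moments to characterize laws of stochastic processes. \emph{Journal of Machine Learning Research}, 23(176):1--42, 2022.

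\bibitem[Claesson(2015)]{Claesson}
A.~Claesson. Subword counting and the incidence algebra. arXiv:1502.03065, 2015.

\bibitem[Diehl et~al.(2020)]{DET}
J.~Diehl, K.~Ebrahimi-Fard, and N.~Tapia. Generalized iterated-sums signatures. arXiv:2012.04597, 2020.

\bibitem[Dieudonn\'e(1937)]{Dieudonne}
J.~Dieudonn\'e. Sur les fonctions continues num\'eriques d\'efinies dans un produit de deux espaces compacts. \emph{C. R. Acad. Sci. Paris}, 205:593--595, 1937.

\bibitem[Giles(1971)]{Giles}
R.~Giles. A generalization of the strict topology. \emph{Trans. Amer. Math. Soc.}, 161:467--474, 1971.

\bibitem[Lothaire(1983)]{Lothaire}
M.~Lothaire. \emph{Combinatorics on Words}. Addison-Wesley, 1983. Chapter~6, by J.~Sakarovitch and I.~Simon.

\bibitem[Pin and Silva(2014)]{PS}
J.-\'E. Pin and P.~V. Silva. A noncommutative extension of Mahler's theorem on interpolation series. \emph{European J. Combin.}, 36:564--578, 2014.

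\bibitem[T\'oth(2025)]{Toth}
C.~T\'oth. \emph{Scalable Machine Learning Algorithms using Path Signatures}. DPhil thesis, University of Oxford. arXiv:2506.17634, 2025.

\bibitem[Toth et~al.(2021)]{TBO}
C.~Toth, P.~Bonnier, and H.~Oberhauser. Seq2Tens: An efficient representation of sequences by low-rank tensor projections. In \emph{ICLR}, 2021. arXiv:2006.07027.

\bibitem[Toth et~al.(2022)]{TLHO}
C.~Toth, D.~Lee, C.~Hacker, and H.~Oberhauser. Capturing graphs with hypo-elliptic diffusions. In \emph{NeurIPS}, 2022. arXiv:2205.14092.
\end{thebibliography}

\appendix
\section*{How to read the appendices}
The proof of Theorem~\ref{thm:main} is complete above.
The appendices are for readers who want to compare its statement with the original.
Appendix~\ref{app:degree} concerns the conclusion, and Appendix~\ref{app:lifts} the hypotheses.

\section{Why the degree must be unbounded}\label{app:degree}
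Definition~B.1 of \citet{TBO} presents the linear functionals of a universal map as a subset of $C_b$.
For $\Phi$ this cannot apply to every functional, since $\langle e,\Phi_1(\bx)\rangle$ is the length of $\bx$.
That article also writes $\ell\in\T{V}$ for functionals, while giving the pairing explicitly only in finite degree.
Finite degree suffices for bounded lengths, by Theorem~\ref{thm:main}, but not for all lengths at once.

\begin{proposition}
Let $f=(-1)^L$ on $\cX^L$.
There is a weight $\psi$ on $\Seq(\cX)$ such that $\|f-\langle\ell,\Phi\rangle\|_\psi\ge1/\sqrt2$ for every lift and every $\ell$ of finite degree.
\end{proposition}
\begin{proof}
Fix $x\in\cX$.
Let $\psi=L^{-1/2}$ at $(x,\ldots,x)\in\cX^L$ and $\psi=0$ elsewhere.
We have $\varphi(x)^L=\sum_k\binom Lk(\varphi(x)-1)^k$, and the $k$th term has no component of degree below $k$.
So $\langle\ell,\varphi(x)^L\rangle$ is a polynomial in $L$.
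If it is not constant, the weighted error is infinite.
If it is a constant $c$, lengths $1$ and $2$ give an error of at least $\max(|1+c|,|1-c|/\sqrt2)\ge1/\sqrt2$.
\end{proof}

\section{Universality for arbitrary lifts}\label{app:lifts}
We now drop both the support condition and the constant coordinate.
Of the higher terms we assume only that
\begin{equation}\label{eq:regular}
\langle\lambda,\varphi_m\rangle\in C_b(\cX)\qquad\text{for all }m\ge2\text{ and }\lambda\in(V')^{\otimes m}.
\end{equation}
This excludes no case of the original theorem, since \eqref{eq:regular} is part of its conclusion for sequences of length one.

\begin{thm}\label{thm:lifts}
Let $\phi$ be bounded universal, and let $\varphi$ be any lift of $\phi$ satisfying \eqref{eq:regular}.
\begin{enumerate}[label=(\alph*)]
\item For every $N$, the functions $\langle\ell,\Phi\rangle$ with $\ell\in\T{V'}$ of degree at most $N$ form a dense subspace of $C_b(\Seq_{\le N}(\cX))$.
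\item Every $f\in C_b(\Seq(\cX))$ equals $\ell\circ\Phi$ for some $\ell$ in the algebraic dual of $\T{V}$.
\end{enumerate}
\end{thm}
Unlike the functional in Theorem~\ref{thm:main}, the one in (b) is not claimed to lie in $\T{V'}$.

\begin{proof}
(a) For $1\le m\le N$, define $S_m:C_b(\cX^m)\to C_b(\Seq_{\le N}(\cX))$ by
\[
S_mg(\bx)=\sum_{i_1<\cdots<i_m}g(x_{i_1},\ldots,x_{i_m}).
\]
The function $S_mg$ equals $g$ on $\cX^m$ and vanishes on shorter sequences.
Hence every $f\in C_b(\Seq_{\le N}(\cX))$ is a sum $\sum_{m=1}^NS_mg_m$, where $g_m$ is defined recursively as the restriction of $f-\sum_{k<m}S_kg_k$ to $\cX^m$.

Each $S_m$ is strictly continuous.
Indeed $\|S_mg\|_\psi\le\binom Nm\|g\|_{\psi'}$, where $\psi'(\by)$ is the supremum of $\psi(\bx)$ over those $\bx\in\Seq_{\le N}(\cX)$ that contain $\by$ as a subsequence.
This is a weight, because the length-$m$ subsequences of the members of a compact set form a compact set.

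Let $\cA$ be the closure of the functions in (a), which are bounded and continuous by \eqref{eq:regular}.
It remains to show, by induction on $m$, that $\cA$ contains the range of $S_m$.
Let $\lambda\in(V')^{\otimes m}$ and put $g_\lambda(\by)=\langle\lambda,\phi(y_1)\otimes\cdots\otimes\phi(y_m)\rangle$.
Expand the product defining $\Phi$, and group the terms of degree $m$ by the number $k$ of factors that contribute a positive degree.
This gives
\[
\langle\lambda,\Phi_m\rangle=S_mg_\lambda+\sum_{k=1}^{m-1}S_kh_k,\qquad
h_k(\by)=\sum_{\substack{n_1+\cdots+n_k=m\\ n_j\ge1}}\langle\lambda,\varphi_{n_1}(y_1)\otimes\cdots\otimes\varphi_{n_k}(y_k)\rangle,
\]
where $\varphi_1=\phi$.
Since $\lambda$ is a finite sum of elementary tensors, $h_k\in C_b(\cX^k)$ by \eqref{eq:regular}.
By induction $S_kh_k\in\cA$, and therefore $S_mg_\lambda\in\cA$.
The $g_\lambda$ are dense in $C_b(\cX^m)$ by Lemma~\ref{lem:product} and $S_m$ is continuous, which completes the induction.

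(b) Suppose that a finite sum $\sum_jc_j\Phi(\bx^j)$ is zero.
Applying (a) with the indicator of the finite set $\{\bx^j\}$ as weight gives $\sum_jc_jf(\bx^j)=0$.
So $\Phi(\bx)\mapsto f(\bx)$ defines a linear functional on the span of the image of $\Phi$, and we extend it linearly to $\T{V}$.
\end{proof}

\end{document}
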